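\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb{E}}
\def\V{\mathrm{Var}}
\def\I{\mathrm{i}}
\def\eps{\varepsilon}
\def\cum{\mathrm{cum}}
\def\dist{\mathrm{dist}}

\begin{document}
\title{Edgeworth expansions of every order for randomly weighted short and long memory linear processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Nasari and Ould-Haye obtained a one-term Edgeworth expansion for randomly weighted linear processes with exponentially decaying coefficients, under Cram\'er's condition on the innovations or on the weights. We establish expansions of every order for arbitrary square summable coefficients, assuming only the moments that appear in the expansion. Cram\'er's condition is replaced by a much weaker one, with a sharp exponent. For ARMA models with an autoregressive part and for fractionally integrated models it holds for all non-degenerate innovations and weights, even two-valued ones. As an application, we show that under long memory the skewness-free randomized pivot is normal up to an error of exact order $n^{2d-1}$. It therefore improves on the classical rate if and only if $d<1/4$. A modified pivot has error $O(1/n)$ for every $0<d<1/2$.
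\end{abstract}

\section{Introduction}
The accuracy of a confidence bound for a mean depends on the error of the central limit theorem (CLT), whose leading term usually comes from skewness. Following Cs\"org\H{o} \emph{et al.}\ \cite{CNO}, Nasari and Ould-Haye \cite{NO} proposed to remove this term by multiplying the observations of a linear process by independent random weights. Their justification is an Edgeworth expansion \cite[Theorem 3.1]{NO}, with one correction term and remainder $O(1/n)$. It requires five moments, exponentially decaying coefficients, and Cram\'er's condition on the innovations or on the weights. In particular, it does not apply to long memory data, for which the method is also intended.

The proof in \cite{NO} verifies the conditions of G\"otze and Hipp \cite{GH}. The moment and mixing assumptions of that theory were relaxed by Lahiri \cite{L93,L96}, who retains weak dependence and a conditional Cram\'er condition. Jirak \emph{et al.}\ \cite{JWZ} treat Bernoulli shifts whose dependence coefficients satisfy $\sum k^2\lambda_k<\infty$. They bound the error of the one-term expansion by $n^{-1}(\log n)^5$ plus a quantity involving the characteristic function at high frequencies. None of these results allows long memory. A randomly weighted linear process can also be viewed as a polynomial of degree two in independent variables. For quadratic forms, G\"otze \emph{et al.}\ \cite{GTY} give a one-term expansion under six moments. That random coefficients can make Cram\'er's condition unnecessary is known for independent summands and coefficients uniform on the sphere (cf.\ Klartag and Sodin \cite{KS}, Bobkov \cite{B}).

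In this paper we prove expansions of every order for the pivot of \cite{NO}, with no restriction on the memory. With $s$ moments, the remainder is $o(n^{-(s-2)/2})$ under short memory, and also under long memory when the weights stay away from being centered. This is the classical remainder for i.i.d.\ sums. The theorem also covers asymptotically centered weights. This case is needed, since we show that under long memory the skewness can be removed only by such weights.

The proof uses several known devices. Cumulants are written as sums over graphs by the formula of Leonov and Shiryaev \cite{LS}; for norm bounds on such sums see Mingo and Speicher \cite{MS}. Bounded weights are substituted by Lindeberg's replacement method. Symmetrization is standard for characteristic functions of quadratic forms (cf.\ \cite{GT}). The smoothing effect of remote innovations is familiar from the study of marginal densities of long memory processes (cf.\ \cite{GKS}). Our smoothness condition is in the spirit of the weak Cram\'er condition of Angst and Poly \cite{AP}, except that it can be satisfied through the coefficients alone.

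Section \ref{s2} introduces the pivots. Section \ref{s3} contains the expansion and a converse. Section \ref{s4} determines the effect of skewness reduction under long memory. The proofs are in Section \ref{s5}.

\section{Randomized pivots and skewness reduction}\label{s2}
Throughout,
\begin{equation}\label{X}
X_t=\mu+\sum_{k=0}^\infty a_k\zeta_{t-k},\qquad 0<\sum_{k=0}^\infty a_k^2<\infty,
\end{equation}
where the $\zeta_j$, $j\in\mathbb Z$, are i.i.d.\ with $\E\zeta_1=0$ and $0<\V(\zeta_1)<\infty$. We put $a_k=0$ for $k<0$ and denote the autocovariances by $\gamma_h$. As in \cite{NO}, \emph{short memory} means $\sum|a_k|<\infty$, and \emph{long memory} means $a_k\sim ck^{d-1}$ with $c>0$ and $0<d<1/2$. We write $x_n\asymp y_n$ if $x_n/y_n$ eventually lies between two positive constants.

The weights $w_1,w_2,\ldots$ are i.i.d., independent of the innovations, with $0<\V(w_1)<\infty$. The window constants $\theta_n$ form an arbitrary bounded sequence, and $m_n:=\E w_1-\theta_n$. The randomized pivot is
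\begin{equation}\label{T}
T_{n,X,w}(\theta_n)=S_n/\sigma_n,\qquad S_n=\sum_{i=1}^n(w_i-\theta_n)(X_i-\mu),
\end{equation}
where $\sigma_n^2=\V(S_n)=n\gamma_0\V(w_1)+m_n^2\V(\sum_{i\le n}X_i)$. Its $r$-th cumulant is denoted by $\chi_{r,n}$, so that $\chi_{3,n}$ is its skewness. The classical pivot $T_{n,X}$ is the standardized sum of $X_1,\ldots,X_n$.

The small parameter of our expansions is
\begin{equation}\label{eps}
\eps_n:=\Lambda_n/\sigma_n,\qquad\text{where}\quad \Lambda_n^2:=\sum_{|k-l|<n}|a_ka_l|.
\end{equation}
It always satisfies $cn^{-1/2}\le\eps_n\to0$ for some $c>0$ (see Section \ref{s5}). Under short memory, $\Lambda_n\le\sum|a_k|$. Under long memory, $\gamma_h$ and $\sum_k|a_ka_{k+h}|$ are both of exact order $h^{2d-1}$, so $\Lambda_n\asymp n^d$ and $\sigma_n^2\asymp n+m_n^2n^{1+2d}$. Hence
\begin{equation}\label{order}
\eps_n\asymp\begin{cases}n^{-1/2}&\text{under short memory},\\ n^{-1/2}\big/\big(|m_n|+n^{-d}\big)&\text{under long memory}.\end{cases}
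\end{equation}

\subsection{The randomization scheme}
Let $\mathcal H_n(\theta)=n^{-1}\E\big(\sum_{i\le n}(w_i-\theta)(X_i-\mu)\big)^3$. For i.i.d.\ weights, the scheme (RS) of \cite{NO} uses a skewed weight distribution and selects $\theta_n$ so that $\mathcal H_n(\theta_n)$ is zero or tends to zero. It plays no role until Section \ref{s4}.

\section{Edgeworth expansions for randomized linear processes}\label{s3}
Let $\Phi$ and $\phi$ be the standard normal distribution function and density. For an integer $s\ge3$ define
\[
Q_{n,s}(z)=\sum\prod_{r=3}^s\frac1{k_r!}\Big(\frac{\chi_{r,n}z^r}{r!}\Big)^{k_r},\qquad
\Psi_{n,s}(x)=Q_{n,s}\Big(-\frac{d}{dx}\Big)\Phi(x),
\]
where the sum is over integers $k_3,\ldots,k_s\ge0$ with $\sum(r-2)k_r\le s-2$. Thus $\Psi_{n,s}$ is the usual Edgeworth approximation with $s-2$ correction terms. For example,
\begin{equation}\label{Psi4}
\Psi_{n,4}(x)=\Phi(x)-\phi(x)\Big[\frac{\chi_{3,n}}6(x^2-1)+\frac{\chi_{4,n}}{24}(x^3-3x)+\frac{\chi_{3,n}^2}{72}(x^5-10x^3+15x)\Big].
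\end{equation}
Smoothness will be measured by
\begin{equation}\label{rho}
\varrho(u):=\sup_{k\ge0}\frac{1-\psi(ua_k)}{k+1},\qquad \psi(x):=\E\cos\big(x(w_1-w_2)(\zeta_1-\zeta_2)\big).
\end{equation}
The main result reads as follows.

\begin{theorem}\label{main}
Let $X_t$ be as in (\ref{X}), and let $s\ge3$ be an integer with $\E|\zeta_1|^s<\infty$ and $\E|w_1|^s<\infty$. Assume one of the following two conditions.
\begin{itemize}
\item[(i)] $\varrho(u)>0$ for all $u>0$ and, if $s\ge4$, $\liminf_{u\to\infty}u^\alpha\varrho(u)>0$ for some $0<\alpha<2/(s-3)$.
\item[(ii)] $a_k\asymp k^{d-1}$ for some $-\infty<d<1/2$, and $\liminf_{n\to\infty}|m_n|\Lambda_n>0$.
\end{itemize}
Then $\chi_{r,n}=O(\eps_n^{r-2})$ for $3\le r\le s$, and
\begin{equation}\label{EE}
\Delta_{n,s}:=\sup_{x\in\mathbb R}\big|P\big(T_{n,X,w}(\theta_n)\le x\big)-\Psi_{n,s}(x)\big|=o(\eps_n^{s-2}).
\end{equation}
\end{theorem}

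In the standard time series models, condition $(i)$ places no restriction on the two distributions. Below, $R$ denotes a rational function without poles in the closed unit disc.

\begin{corollary}\label{cor}
Condition (i) holds for every $s$ in each of the following cases, so that (\ref{EE}) then requires only $s$ moments.
\begin{itemize}
\item[(a)] The $a_k$ are arbitrary, and $\limsup_{u\to\infty}|\E e^{\I u\zeta_1}|<1$ or $\limsup_{u\to\infty}|\E e^{\I uw_1}|<1$.
\item[(b)] (ARMA) $\sum a_kz^k=R(z)$, and $R$ is not a polynomial.
\item[(c)] (Fractional ARIMA) $\sum a_kz^k=(1-z)^{-d}R(z)$, with $0<|d|<1/2$ and $R(1)\ne0$.
\end{itemize}
For $s=3$, condition (i) holds whenever infinitely many $a_k$ are non-zero.
\end{corollary}

To compare with \cite{NO}, take $s=4$ in Theorem \ref{main}. Suppose that the memory is short, or that it is long and $\liminf|m_n|>0$. By (\ref{order}) and (\ref{Psi4}), uniformly in $x$,
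\begin{equation}\label{one}
P\big(T_{n,X,w}(\theta_n)\le x\big)-\Phi(x)=\tfrac16\chi_{3,n}(1-x^2)\phi(x)+O(1/n).
\end{equation}
This is the conclusion of \cite[Theorem 3.1]{NO}, with the correction term in its usual form. For non-degenerate weights, the assumptions of that theorem are a special case of (a). Four moments now replace five, and the term of order $1/n$ is identified as well.

The exponent $2/(s-3)$ in condition $(i)$ cannot be increased. For lattice variables and rapidly decaying coefficients, the condition is necessary apart from the endpoint.

\begin{theorem}\label{conv}
Let $s\ge4$ and $\theta_n=\theta$. Let $w_1-\theta$ and $\zeta_1$ be integer valued with finite $s$-th moments, and let $a_k=O(k^{-N})$ for every $N$. If $\Delta_{n,s}=O(n^{-(s-2)/2})$, then $\liminf_{u\to\infty}u^\alpha\varrho(u)>0$ for every $\alpha>2/(s-3)$.
\end{theorem}

\begin{remark}
In the setting of Theorem \ref{conv}, take $a_k=2^{-\lfloor\lambda^k\rfloor}$ with $\lambda>1$. The first $k$ for which $ua_k$ falls below a small constant gives $\varrho(u)\ge cu^{2-2\lambda}/\log\log u$ for large $u$. On the other hand, $\varrho(u)\le Cu^{2-2\lambda}$ at $u=2\pi/a_k$. So (\ref{EE}) holds for $\lambda<(s-2)/(s-3)$ and fails for $\lambda>(s-2)/(s-3)$.
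\end{remark}

\section{The effect of scheme (RS) on the error of the CLT}\label{s4}
Under short memory, (\ref{one}) shows that a bounded sequence of zeros of $\mathcal H_n$ yields a CLT with error $O(1/n)$. Long memory is different.

\begin{theorem}\label{RS}
Let $X_t$ have long memory. Assume that $\E\zeta_1^4<\infty$, $\E w_1^4<\infty$, $\E(X_1-\mu)^3\neq0$ and $\E(w_1-\E w_1)^3\ne0$.

(A) For large $n$, $\mathcal H_n$ has exactly one real zero. Every sequence with $\mathcal H_n(\theta_n)\to0$ satisfies $|\theta_n-\E w_1|\asymp n^{-d}$.

(B) For every such sequence, $\chi_{4,n}\asymp n^{2d-1}$ and
\[
\sup_x\big|P\big(T_{n,X,w}(\theta_n)\le x\big)-\Phi(x)\big|\asymp|\mathcal H_n(\theta_n)|\,n^{-1/2}+n^{2d-1}.
\]

(C) For comparison, $P(T_{n,X}\le x)-\Phi(x)=\frac16\beta_n(1-x^2)\phi(x)+O(1/n)$ uniformly in $x$, where $\beta_n=\E T_{n,X}^3$ and $|\beta_n|\asymp n^{-1/2}$.
\end{theorem}

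Thus, under these assumptions, (RS) improves the classical rate exactly when $d<1/4$, and it worsens the rate when $d>1/4$. It never attains $O(1/n)$.

\begin{remark}
Corollary 2.1(b) of \cite{NO} asserts that $\theta_n$ does not converge to $\E w_1$ under (RS). Part (A) shows that this fails under long memory. The argument in \cite{NO} shows that $\E w_1$ is not itself a zero of $\mathcal H_n$, which does not prevent the zeros from approaching it.
\end{remark}

\subsection{Second order accurate confidence intervals}
The term $n^{2d-1}$ comes from the fluctuation of the conditional variance of $S_n$ given the weights. Since the weights are observed, one may normalize by that variance instead. With the convention $0/0=0$, let
\[
T^*_{n,X,w}(\theta_n)=S_n/\sigma_n^*,\qquad(\sigma_n^*)^2=\sum_{i,l=1}^n(w_i-\theta_n)(w_l-\theta_n)\gamma_{i-l}.
\]

\begin{theorem}\label{star}
Under the assumptions of Theorem \ref{RS}, let the weights be bounded. Then there are constants $\theta_n^*$, depending only on $(a_k)$ and the law of $w_1$, such that $|\theta_n^*-\E w_1|\asymp n^{-d}$ and
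\[
\sup_x\big|P\big(T^*_{n,X,w}(\theta_n^*)\le x\big)-\Phi(x)\big|=O(1/n).
\]
\end{theorem}

The constant $\theta_n^*$ is a zero of the function (\ref{h}) below. The resulting one-sided and two-sided intervals have coverage error $O(1/n)$. The two-sided interval with normal quantile $z$ has length $2z\sigma_n^*/|\sum_i(w_i-\theta_n^*)|$. Here $\sigma_n^*/\sigma_n\to1$ in probability, $\sigma_n\asymp\sqrt n$, and $\sum_i(w_i-\theta_n^*)=nm_n+O_P(\sqrt n)$. So the length is of order $n^{d-1/2}$ in probability, like that of the classical interval.

As in \cite[Theorem 3.1]{NO}, the weights in our results are i.i.d.\ and the autocovariances are treated as known. We make no claim about multinomial weights or Studentized pivots.

\section{Proofs}\label{s5}
We take $\mu=0$. Except in the proof of Theorem \ref{conv}, we also rescale so that $\V(\zeta_1)=\V(w_1)=1$; this affects neither the hypotheses nor the conclusions. We assume that $n$ is large and often omit it as a subscript. The letters $c,C$ denote positive constants that do not depend on $n$ or on the frequency variables $t,u$. The symbol $O(\eps^\infty)$ means $O(\eps^N)$ for every $N$.

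Let $A=(a_{i-j})$, $1\le i\le n$, $j\in\mathbb Z$, and put
\begin{gather*}
v_i=w_i-\theta_n,\qquad \eta_i=w_i-\E w_i,\qquad b_j=\sum_iA_{ij},\qquad q_j=\sum_iA_{ij}^2,\\
Z_j=\sum_i\eta_iA_{ij},\qquad B_j=(mb_j+Z_j)/\sigma,\qquad L_r=\sum_jB_j^r.
\end{gather*}
Then $T:=T_{n,X,w}(\theta_n)=\sum_jB_j\zeta_j$. With $\|\cdot\|$ the $\ell^2$ norm, $\sigma^2=n\gamma_0+m^2\|b\|^2$. Also $\E L_2=1$, $q_j\le\gamma_0$ and $\sum q_j=n\gamma_0$. By the Marcinkiewicz--Zygmund inequality,
\begin{equation}\label{MZ}
\E|Z_j|^p\le C_p\,q_j^{p/2}\qquad\text{if } p\ge2 \text{ and }\E|w_1|^p<\infty.
\end{equation}
The definition of $\Lambda$ gives, for all $j$ and all $i$ respectively,
\begin{equation}\label{row}
\sum_{l}|A_{lj}|\le\Lambda,\qquad\sum_{l}\sum_{j}|A_{ij}A_{lj}|\le\Lambda^2.
\end{equation}
By the second bound, $A$ and $|A|:=(|A_{ij}|)$ have operator norm at most $\Lambda$. Hence $\|b\|^2\le n\Lambda^2$, and $n\gamma_0\le\sigma^2\le Cn\Lambda^2$ because $\gamma_0\le\Lambda^2$. Moreover $\Lambda^2=o(n)$, since $\sum_k|a_ka_{k+h}|\to0$ as $h\to\infty$. This proves $cn^{-1/2}\le\eps\to0$.

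Let $\varphi_\zeta,\varphi_w$ be the characteristic functions of $\zeta_1,w_1$, and let $\kappa_r$ be the cumulants of $\zeta_1$. Define
\[
G(u)=\E(e^{\I uS_n}\mid w_1,\ldots,w_n)=\prod_j\varphi_\zeta(u\sigma B_j),\qquad g(u)=\E G(u).
\]
Fix $\delta>0$ such that
\begin{equation}\label{delta}
1-\psi(x)\ge x^2\quad\text{and}\quad|\varphi_\zeta(x)|\le e^{-x^2/4}\qquad\text{for }|x|\le4\delta.
\end{equation}
In particular, $\varrho(u)\ge cu^2$ near zero.

\subsection*{Auxiliary results}
\begin{lemma}\label{Lcum}
Let the weights be bounded, let $r_1,\ldots,r_p\ge2$ and put $M=r_1+\cdots+r_p$. Then the joint cumulant satisfies $|\cum(L_{r_1},\ldots,L_{r_p})|\le C_M\eps^{M-2}$.
\end{lemma}

\begin{proof}
We have $L_r=\sigma^{-r}\sum_{i_1,\ldots,i_r}v_{i_1}\cdots v_{i_r}\sum_jA_{i_1j}\cdots A_{i_rj}$. Let $\pi_0$ divide $\{1,\ldots,M\}$ into consecutive blocks of sizes $r_1,\ldots,r_p$. The Leonov--Shiryaev formula \cite{LS} states that the joint cumulant of the products $\prod_{e\in W}v_{i_e}$, $W\in\pi_0$, equals $\sum_\pi\prod_{V\in\pi}\cum(v_{i_e}:e\in V)$. Here $\pi$ runs over the partitions whose join with $\pi_0$ has one block. By independence, a factor vanishes unless its indices coincide. Therefore
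\[
\cum(L_{r_1},\ldots,L_{r_p})=\sigma^{-M}\sum_\pi\Sigma_\pi\prod_{V\in\pi}\cum_{|V|}(v_1),\qquad
\Sigma_\pi=\sum_{(i_V),(j_W)}\prod_{e=1}^MA_{i_{V(e)}j_{W(e)}},
\]
where $V(e)\in\pi$ and $W(e)\in\pi_0$ are the blocks containing $e$. Regard $e$ as an edge from the \emph{row vertex} $V(e)$ to the \emph{column vertex} $W(e)$. This gives a connected bipartite multigraph in which each column vertex has degree at least two. The factor $\cum_{|V|}(v_1)$ equals $m$ if $V$ is a leaf, and is independent of $n$ otherwise.

We claim the following. Let $H$ be a non-empty connected subgraph, with $h$ edges lying outside it, and fix the indices at its vertices. Then the sum, over the other indices, of the product of the $h$ outside entries of $|A|$ is at most $\Lambda^h$.

We use induction on $h$, the case $h=0$ being trivial. Take an outside edge that touches $H$. If both its ends are in $H$, use $|A_{ij}|\le\Lambda$. If it leads to a new row vertex, use the first bound in (\ref{row}). If it leads to a new column vertex, take also a second edge at that vertex and use the second bound in (\ref{row}). This bound applies whether or not the other end of the second edge is in $H$. In each case the remaining sum is bounded by the induction hypothesis for the enlarged subgraph. This proves the claim.

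Suppose first that the graph contains a cycle $H$ with $2k$ edges, where a double edge counts as $k=1$. Then
\[
|\Sigma_\pi|\le\Lambda^{M-2k}\,\mathrm{tr}\big[(|A||A|^\top)^k\big]\le\Lambda^{M-2}n\gamma_0\le\Lambda^{M-2}\sigma^2.
\]
Otherwise the graph is a tree. Let $H$ be the path between two leaves. These are row vertices, so $H$ has an even number $2k$ of edges. The rest of the graph consists of disjoint trees rooted at the inner vertices of $H$. Summing over these trees gives
\[
\Sigma_\pi=b^\top D_1A^\top D_2AD_3\cdots D_{2k-1}b,
\]
with diagonal matrices $D_l$ and with $2k-2$ factors $A$ or $A^\top$. By the claim, the product of the operator norms of the $D_l$ is at most $\Lambda^{M-2k}$. The two leaves supply a factor $m^2$, and $m^2|\Sigma_\pi|\le m^2\|b\|^2\Lambda^{M-2}\le\sigma^2\Lambda^{M-2}$. Since $m$ is bounded, the lemma follows.
\end{proof}

\begin{lemma}\label{Lchar}
(a) For all $n$ and $u$, $|g(u)|\le2e^{-n\varrho(u)/8}$.

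(b) There is $u_0>0$ such that, for each $0<u\le u_0$ and each set $I$ of at least $n/3$ consecutive indices,
\[
P\Big(\prod_{l\in I}|\varphi_w(uX_l)|>e^{-cnu^2}\Big)\le Ce^{-cn}.
\]
\end{lemma}

\begin{proof}
The function $D(x)=(1-|\varphi_w(x)|^2)^{1/2}=(\frac12\E|1-e^{\I x(w_1-w_2)}|^2)^{1/2}$ is even and subadditive. So, for all $x$ and $y$,
\begin{equation}\label{sub}
D(x(\zeta_1-\zeta_2))\le D(y+x\zeta_1)+D(y+x\zeta_2).
\end{equation}
Taking second moments gives $1-\psi(x)\le4\E D(y+x\zeta_1)^2$. Since $|\varphi_w|\le1-D^2/2$,
\begin{equation}\label{gain}
\sup_y\E|\varphi_w(y+x\zeta_1)|\le1-(1-\psi(x))/8.
\end{equation}
Fix $k\ge0$ and put $i_l=l(k+1)$ for $1\le l\le N:=\lfloor n/(k+1)\rfloor$. Conditioning on the innovations gives $|g(u)|\le\E\prod_{l\le N}|\varphi_w(uX_{i_l})|$. The innovation $\zeta_{i_l-k}$ enters $X_{i_l}$ with coefficient $a_k$, and it does not enter $X_{i_1},\ldots,X_{i_{l-1}}$. Applying (\ref{gain}) for $l=N,N-1,\ldots,1$, we get $|g(u)|\le\exp(-N(1-\psi(ua_k))/8)$. Since $0\le\psi\le1$, $N\ge n/(k+1)-1$ and $k$ is arbitrary, (a) follows.

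For (b), fix $k$ with $a_k\ne0$. Since $D(x)\sim|x|$ at zero, there are $c_1,p,u_0>0$ with $P\big(D(ua_k(\zeta_1-\zeta_2))\ge2c_1u\big)\ge2p$ for $0<u\le u_0$. By (\ref{sub}), $P(D(y+ua_k\zeta_1)\ge c_1u)\ge p$ for every $y$. Consider the events $\{D(uX_l)\ge c_1u\}$ along every $(k+1)$-th index of $I$. As above, each has conditional probability at least $p$ given the preceding ones. By comparison with a binomial variable, at least $cn$ of them occur, except with probability $Ce^{-cn}$. Each one that occurs gives a factor at most $e^{-c_1^2u^2/2}$.
\end{proof}

\begin{lemma}\label{Lpast}
Assume condition (ii) of Theorem \ref{main}, and let $\E|w_1|^p<\infty$ with $p\ge2$. Then, for each $c_0>0$, $\sup_{u\ge c_0/\Lambda}\E|G(u)|=O(\eps^p)$.
\end{lemma}

\begin{proof}
The function $\E|G(u)|^2$ is the characteristic function of the sum $S_n$ formed with symmetrized innovations. Let $\tilde\varrho$ be the corresponding function (\ref{rho}). We have $\tilde\varrho(u)\ge c\min(u^2,u^{-1/(1-d)})$. For small $u$ this follows by using a fixed $k$. For the other $u$, take $k=\lceil(Ku)^{1/(1-d)}\rceil$ with a large constant $K$, so that $ua_k$ lies between two small positive constants. Also, $\Lambda=O(n^{d'})$ for any $d'\in(\max(d,0),1/2)$. Lemma \ref{Lchar}(a) therefore gives $\E|G(u)|^2\le2\exp(-n^c)$ for $c_0/\Lambda\le u\le n^{3/4-d}$.

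Now let $u\ge n^{3/4-d}$ and put $J=\lceil(Ku|m|n)^{1/(1-d)}\rceil$. Since $|m|\ge c/\Lambda\ge n^{-1/2}$, we have $J\ge n$. For the $J$ indices $-2J<j\le-J$, all the $A_{ij}$ are positive and of exact order $J^{d-1}$. Hence $q_j\le Cb_j^2/n$ and, if $K$ is large, $c\le u|m|b_j\le\delta$. By (\ref{MZ}),
\[
P(|Z_j|>|m|b_j/2)\le C(|m|\sqrt n)^{-p}\le C\eps^p,
\]
where we used $\sigma^2\le n\gamma_0+m^2n\Lambda^2\le Cm^2n\Lambda^2$. By Markov's inequality, outside an event of probability $C\eps^p$ at least half of these $j$ satisfy $|Z_j|\le|m|b_j/2$. In that case $|G(u)|\le e^{-cn}$ by (\ref{delta}).
\end{proof}

\subsection*{Proof of Theorem \ref{main}}
We write $\omega$ for bounded non-decreasing functions on $[0,\infty)$ that tend to zero at zero. Conditions $(i)$ and $(ii)$ are used only in Step 4.

\medskip\noindent\emph{Step 1: replacing the weights.}
The vector $(\E w_1,\ldots,\E w_1^s)$ lies in the convex hull of the curve $(x,\ldots,x^s)$, $x\in\mathbb R$. So there are finitely supported i.i.d.\ weights $w_i'$ with the same first $s$ moments. Let $S_n'$ and $g_1$ be the corresponding sum and its characteristic function. The quantities $m,\sigma,\eps$ and $\chi_{3,n},\ldots,\chi_{s,n}$ are unchanged, and $|\varphi_w(x)-\varphi_{w'}(x)|\le|x|^s\omega(|x|)$. Choose $u_0$ so that, for both weight laws, Lemma \ref{Lchar}(b) holds and $\varrho(u)\ge cu^2$ on $[0,u_0]$.

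Let $0<u\le u_0$. By telescoping,
\[
\big|\E(e^{\I uS_n}-e^{\I uS_n'}\mid X)\big|\le\sum_{i=1}^n|uX_i|^s\omega(|uX_i|)\prod_{l<i}|\varphi_{w'}(uX_l)|\prod_{l>i}|\varphi_w(uX_l)|.
\]
Each term contains the product of $|\varphi_{w'}(uX_l)|$ over $l\le n/2$, or the product of $|\varphi_w(uX_l)|$ over $l>n/2$. By Lemma \ref{Lchar}(b), both products are at most $e^{-cnu^2}$ outside an event determined by $X$, of probability at most $Ce^{-cn}$. On that event we use $|e^{\I uS_n}-e^{\I uS_n'}|\le u(|S_n|+|S_n'|)$ and the Cauchy--Schwarz inequality. This gives
\[
|g(u)-g_1(u)|\le nu^se^{-cnu^2}\,\E\big[|X_1|^s\omega(|uX_1|)\big]+Cu\sigma e^{-cn}.
\]
We have $\E|X_1|^s<\infty$ and $\sigma\le Cn$. Substituting $u=y/\sqrt n$ and using dominated convergence, we obtain
\begin{equation}\label{step1}
\int_0^{u_0}|g(u)-g_1(u)|\frac{du}u=o(n^{1-s/2})=o(\eps^{s-2}).
\end{equation}
In Steps 2 and 3, the variables $T$, $G$, $Z_j$, $B_j$ and $L_r$ are formed with the bounded weights $w_i'$.

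\medskip\noindent\emph{Step 2: low frequencies.}
By (\ref{row}), $\max_j|B_j|\le C\eps$, so $\sum_j|B_j|^r\le(C\eps)^{r-2}L_2$. By Lemma \ref{Lcum}, for $p\ge2$ the $p$-th cumulant of $L_2$ is $O(\eps^{2p-2})=O(\eps^p)$. Hence $\E|L_2-1|^p=O(\eps^p)$ for every $p$. In particular,
\begin{equation}\label{Om}
P(\Omega^c)=O(\eps^\infty),\qquad\text{where }\ \Omega:=\{|L_2-1|\le1/4\}.
\end{equation}
It also follows that each coefficient of the random polynomial
\[
U(z)=(L_2-1)\frac{z^2}2+\sum_{r=3}^s\kappa_rL_r\frac{z^r}{r!}
\]
is $O(\eps)$ in $p$-th mean, for every $p$.

The relation between moments and cumulants gives the identity of formal power series
\begin{equation}\label{formal}
\sum_{k\ge0}\frac{\E U(z)^k}{k!}=\exp\Big(\sum_{p\ge1}\frac{\cum_p(U(z))}{p!}\Big)=:\exp\Big(\sum_{r\ge3}\bar\chi_r\frac{z^r}{r!}\Big).
\end{equation}
Every coefficient here is a finite sum, because $z^2$ divides $U$. Lemma \ref{Lcum} gives $\bar\chi_r=O(\eps^{r-2})$ for every $r$. Given the weights, $T$ has mean zero and cumulants $\kappa_rL_r$, $2\le r\le s$. So $e^{z^2/2}$ times the series (\ref{formal}) agrees with $\sum_{r\le s}\E T^rz^r/r!$ up to degree $s$. Consequently $\bar\chi_r=\chi_{r,n}$ for $r\le s$, which proves the asserted cumulant bounds.

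Let $\mathcal P(z)=\sum_{k\le s-2}\E U(z)^k/k!$. Both $\mathcal P$ and $Q_{n,s}$ have constant term one and degree at most $s^2$. Up to degree $s^2$, the coefficients of each differ from those of (\ref{formal}) by $O(\eps^{s-1})$. For $\mathcal P$ this holds because the omitted terms have $k\ge s-1$. For $Q_{n,s}$ it holds because the omitted monomials have $\sum(r-2)k_r\ge s-1$. Hence
\begin{equation}\label{PQ}
|\mathcal P(\I t)-Q_{n,s}(\I t)|\le C\eps^{s-1}(t+t^{s^2}),\qquad t\ge0.
\end{equation}

Let $0\le t\le c_0/\eps$, where $c_0\le u_0\sqrt{\gamma_0}$ is small. Expanding each $\log\varphi_\zeta(tB_j)$ to order $s$, we get on $\Omega$
\[
G(t/\sigma)=\exp\big(-t^2/2+U(\I t)+\xi\big),\qquad|\xi|\le Ct^s\eps^{s-2}\omega(Ct\eps).
\]
On $\Omega$ we also have $|U(\I t)|+|\xi|\le t^2/8+Cc_0t^2\le t^2/4$. Therefore, on $\Omega$,
\[
\Big|G(t/\sigma)-e^{-t^2/2}\sum_{k\le s-2}\frac{U(\I t)^k}{k!}\Big|\le e^{-t^2/4}\big(|\xi|+|U(\I t)|^{s-1}\big).
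\]
Each of the two terms on the left differs from one by at most $Ct^2$ in mean square norm. So $\Omega^c$ contributes at most $Ct^2P(\Omega^c)^{1/2}$ to the expectation of the left side. Taking expectations and using (\ref{Om}), (\ref{PQ}) and dominated convergence, we obtain
\begin{equation}\label{step2}
\int_0^{c_0/\eps}\big|g_1(t/\sigma)-e^{-t^2/2}Q_{n,s}(\I t)\big|\frac{dt}t=o(\eps^{s-2}).
\end{equation}

\medskip\noindent\emph{Step 3: intermediate frequencies.}
The point $t=c_0/\eps$ corresponds to $u=t/\sigma=c_0/\Lambda\le u_0$. We show that
\begin{equation}\label{step3}
\int_{c_0/\Lambda}^{u_0}|g_1(u)|\frac{du}u=O(\eps^\infty).
\end{equation}
Put $u_1=n^{-1/2}\log(1/\eps)$, so that $u_1\le Cn^{-1/2}\log n$. By Lemma \ref{Lchar}(a), $|g_1(u)|\le2e^{-cnu^2}$ on $[0,u_0]$. Hence the part $u\ge u_1$ contributes $O(\eps^\infty)$. Since $\Lambda\le\sqrt n$, the remaining part has $du/u$-measure at most $C+\log\log(1/\eps)$. It thus suffices to prove $g_1(u)=O(\eps^\infty)$ uniformly for $c_0/\Lambda\le u\le u_1$.

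By (\ref{MZ}), $P(\max_j|Z_j|>n^{1/4})\le C_pn^{1-p/4}$ for every $p\geq2$. So, apart from an event of probability $O(\eps^\infty)$, $\Omega$ occurs and $u|Z_j|\le\delta$ for all $j$. Put $y_j=u|mb_j|$. If $y_j\le3\delta$ for all $j$, then (\ref{delta}) gives
\[
|G(u)|\le\exp(-u^2\sigma^2L_2/4)\le\exp(-c/\eps^2).
\]
Otherwise, note that $y_j=0$ for $j>n$. Let $j_1$ be the largest index with $y_{j_1}>3\delta$, and let $j_2$ be the first index after it with $y_{j_2}<2\delta$. Since $b_j-b_{j+1}=a_{n-j}-a_{-j}$, we have $\sum_j(y_j-y_{j+1})^2\le Cu^2$. The Cauchy--Schwarz inequality then gives $j_2-j_1\ge c/u^2\ge\sqrt n$. For $j_1<j<j_2$ we have $\delta\le|u\sigma B_j|\le4\delta$, so $|G(u)|\le e^{-c\sqrt n}$. This proves (\ref{step3}).

\medskip\noindent\emph{Step 4: high frequencies.}
The Fourier--Stieltjes transform of $\Psi_{n,s}$ is $e^{-t^2/2}Q_{n,s}(\I t)$, and $\sup_x|\Psi_{n,s}'(x)|\le C$. Esseen's smoothing inequality \cite[Section XVI.3]{F} gives, for every $t_*>0$,
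\[
\Delta_{n,s}\le C\int_0^{t_*}\big|g(t/\sigma)-e^{-t^2/2}Q_{n,s}(\I t)\big|\frac{dt}t+\frac C{t_*}.
\]
Take $t_*=\sigma u_*$ with $u_*=Kn^{(s-3)/2}$, where $K\ge u_0$ is fixed. Then $t_*\ge cK\eps^{2-s}$. The Gaussian term contributes $O(\eps^\infty)$ over $t\ge c_0/\eps$. By (\ref{step1}), (\ref{step2}) and (\ref{step3}),
\[
\Delta_{n,s}\le o(\eps^{s-2})+C\int_{u_0}^{u_*}|g(u)|\frac{du}u+\frac CK\,\eps^{s-2},
\]
with $C$ independent of $K$.

The function $\varrho$ is continuous, being a uniform limit of finite maxima. Under $(i)$ it follows that $n\varrho(u)\ge n^c$ on $[u_0,u_*]$ for large $n$. The last integral is then $O(\eps^\infty)$ by Lemma \ref{Lchar}(a). Under $(ii)$, Lemma \ref{Lpast} bounds it by $O(\eps^s\log n)$. This is $o(\eps^{s-2})$, because $\eps=O(n^{d'-1/2})$ with $d'<1/2$. Letting $n\to\infty$ and then $K\to\infty$ proves (\ref{EE}). $\square$

\subsection*{Proof of Corollary \ref{cor}}
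The function $(1-\psi)^{1/2}$ is even and subadditive, for the same reason as $D$. So if $\varrho(u)=0$, then $\varrho$ vanishes at all multiples of $u$. For (a)--(c) it therefore suffices to show that $\liminf u^\alpha\varrho(u)>0$ for every $\alpha>0$.

(a) We have $\psi(x)=\E|\varphi_w(x(\zeta_1-\zeta_2))|^2=\E|\varphi_\zeta(x(w_1-w_2))|^2$. By Fatou's lemma and non-degeneracy, $\limsup_{x\to\infty}\psi(x)<1$. Any fixed $k$ with $a_k\ne0$ now gives $\liminf\varrho(u)>0$.

(b) Let $p\ge1$ be the degree of the denominator of $R$ in lowest terms. From some index $k_1$ on, the vectors $V_k=(a_k,\ldots,a_{k+p-1})$ satisfy $V_{k+1}=FV_k$ with an invertible matrix $F$. They are non-zero and decay exponentially, and $|V_{k+1}|_\infty\ge c|V_k|_\infty$. For large $u$, the first $k\ge k_1$ with $u|V_k|_\infty\le\delta$ is $O(\log u)$ and satisfies $u|V_k|_\infty\ge c\delta$. By (\ref{delta}), $\varrho(u)\ge c/\log u$.

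(c) For an integer $r\ge1$, the differences $\nabla^ra_k=\sum_{l=0}^r(-1)^l\binom rla_{k-l}$ are the coefficients of $(1-z)^{r-d}R(z)$. Hence $\nabla^ra_k\sim R(1)k^{d-r-1}/\Gamma(d-r)$, with a non-zero constant. Choose $k\asymp u^{1/(r+1-d)}$ with $c\le u|\nabla^ra_k|\le\delta$. By (\ref{delta}) and subadditivity,
\[
c\le(1-\psi(u\nabla^ra_k))^{1/2}\le2^r\max_{l\le k}(1-\psi(ua_l))^{1/2}.
\]
So $\varrho(u)\ge c_ru^{-1/(r+1-d)}$ for large $u$, and $r$ is arbitrary.

Finally, if infinitely many $a_k$ are non-zero, then for each $u>0$ some $k$ satisfies $0<u|a_k|\le\delta$. Hence $\varrho(u)>0$. $\square$

\subsection*{Proof of Theorem \ref{conv}}
Let $h$ be the greatest common divisor of the support of $(w_1-w_2)(\zeta_1-\zeta_2)$. The function $1-\psi$ has period $2\pi/h$, vanishes only at multiples of this period, and is of exact order $x^2$ at zero. So $1-\psi(x)\ge c\,\dist(hx,2\pi\mathbb Z)^2$.

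Suppose that $\varrho(u)\le u^{-\alpha}$ along a sequence $u\to\infty$, where $\alpha>2/(s-3)$. Fix $\alpha'\in(2/(s-3),\alpha)$ and take $n=\lfloor u^{\alpha'}\rfloor$. Write $hua_k=2\pi N_k+e_k$ with $N_k\in\mathbb Z$ and $|e_k|\le\pi$. Only finitely many $N_k$ are non-zero, and
\[
|e_k|\le C\min\big((k+1)^{1/2}u^{-\alpha/2},\ u|a_k|\big).
\]
Use the first bound for $k\le u^\tau$ and the second for $k>u^\tau$, where $0<3\tau<\alpha-\alpha'$. This gives $\sum|e_k|=o(n^{-1/2})$.

The variables $W_k=\sum_{i\le n}v_i\zeta_{i-k}$ are integers with $\E W_k^2\le Cn$, and $huS_n\equiv\sum_ke_kW_k$ modulo $2\pi$. Hence $\dist(huS_n,2\pi\mathbb Z)\to0$ in probability. For fixed $\nu>0$ let
\[
E=\{x\in[-2,2]:\ \dist(hu\sigma x,2\pi\mathbb Z)\le\nu\}.
\]
By Chebyshev's inequality, $P(T\in E)\ge3/4-o(1)$. The set $E$ consists of $O(u\sigma)$ intervals of total length $O(\nu)$. The cumulant bounds of Step 2 did not use $(i)$ or $(ii)$, so $|\Psi_{n,s}'|\le C$. Thus $|\int_Ed\Psi_{n,s}|\le1/4$ if $\nu$ is small. On each interval the two measures differ by at most $2\Delta_{n,s}$. Therefore
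\[
\Delta_{n,s}\ge c/(u\sigma)\ge cn^{-1/2-1/\alpha'}
\]
along the sequence. Since $1/2+1/\alpha'<(s-2)/2$, this contradicts the hypothesis. $\square$

\subsection*{Proof of Theorem \ref{RS}}
(A) Since $\E X_1^3=\kappa_3\sum a_k^3$, both $\kappa_3$ and $\kappa:=\E\eta_1^3\sum a_k^3$ are non-zero. We have $\E S_n^3=\kappa_3\sum_j\E(mb_j+Z_j)^3$. With $y=mn^d$, this gives
\begin{equation}\label{cubic}
\frac{\mathcal H_n(\theta_n)}{\kappa_3}=\frac{\sigma^3}n\E L_3=p_n(y)+\kappa,\qquad
p_n(y):=\frac{\sum_jb_j^3}{n^{1+3d}}\,y^3+3\,\frac{\sum_jb_jq_j}{n^{1+d}}\,y.
\end{equation}
Both coefficients of $p_n$ are $\asymp1$. For the upper bounds, use $\sum|b_j|^3\le\Lambda\|b\|^2$ and $\sum|b_j|q_j\le\Lambda n\gamma_0$. For the lower bounds, note that $b_j\ge cn^d$ and $q_j\ge\gamma_0/2$ for $1\le j\le n/2$. The negative terms contribute only $O(1)$: as the $a_k$ are eventually positive with divergent sum, we have $b_j\ge-C$ for all $j$, and $b_j\ge0$ for all but boundedly many $j$.

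So $p_n$ is strictly increasing and $p_n+\kappa$ has a single zero. Moreover, $p_n(y)\to-\kappa\ne0$ forces $|y|\asymp1$.

(B) When $|m|\asymp n^{-d}$, we have $\sigma^2\asymp n$ and $\eps\asymp n^{d-1/2}$, and condition $(ii)$ holds. The numbers $m^2b_j^2+q_j$ are bounded and sum to $\sigma^2$. By (\ref{MZ}),
\begin{equation}\label{L4}
\E L_4\le C\sigma^{-4}\sum_j(m^2b_j^2+q_j)^2=O(1/n).
\end{equation}
Conditioning on the weights gives $\chi_{4,n}=3\V(L_2)+\kappa_4\E L_4$. With $\Gamma_n=(\gamma_{i-l})_{i,l\le n}$ and $\mathbf 1=(1,\ldots,1)^\top$,
\[
\sigma^2L_2=m^2\|b\|^2+2m\,\eta^\top\Gamma_n\mathbf 1+\eta^\top\Gamma_n\eta.
\]
The entries of $\Gamma_n\mathbf 1$ are uniformly of exact order $n^{2d}$. So the linear term has variance $4m^2\|\Gamma_n\mathbf 1\|^2\asymp n^{1+2d}$. The quadratic term has variance at most $Cn\sum_{|h|<n}\gamma_h^2$. This is $o(n^{1+2d})$, because $\gamma_h\to0$ and $\sum_{|h|<n}|\gamma_h|\asymp n^{2d}$. Hence $\chi_{4,n}\asymp n^{2d-1}$.

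Also $|\chi_{3,n}|=n\sigma^{-3}|\mathcal H_n(\theta_n)|$, so $\chi_{3,n}^2=o(1/n)$. Theorem \ref{main} with $s=4$ now gives, uniformly in $x$,
\[
P(T\le x)-\Phi(x)=-\phi(x)\Big[\frac{\chi_{3,n}}6(x^2-1)+\frac{\chi_{4,n}}{24}(x^3-3x)\Big]+o(n^{2d-1}).
\]
This is the upper bound. The lower bound follows by taking $x=0$ and $x=1$.

(C) We first record an inequality that will be used twice. Let $\sum z_j^2=1$, put $\ell_r=\sum z_j^r$, and let $1\le t_0\le\min(n,c/\max|z_j|)$ with $c$ small. Expanding $\log\varphi_\zeta$ and using $\ell_3^2\le\ell_4\le1$, we get for $0\le t\le t_0$
\[
\Big|\prod_j\varphi_\zeta(tz_j)-e^{-t^2/2}\big(1+\kappa_3\ell_3(\I t)^3/6\big)\Big|\le C\ell_4(t^4+t^8)e^{-t^2/4}.
\]
The smoothing inequality with $t_*=n$ then gives
\begin{multline}\label{det}
\sup_x\Big|P\Big(\sum_jz_j\zeta_j\le x\Big)-\Phi(x)-\frac{\kappa_3\ell_3}6(1-x^2)\phi(x)\Big|\\
\le C\Big(\ell_4+\frac1n+e^{-t_0^2/4}+\int_{t_0}^n\prod_j|\varphi_\zeta(tz_j)|\frac{dt}t\Big).
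\end{multline}

Take $z_j=b_j/\|b\|$. Then $\max|z_j|\le Cn^{-1/2}$, so $\ell_4\le C/n$ and we may take $t_0\asymp\sqrt n$. By the estimates in (A), $\ell_3\asymp n^{-1/2}$. For $t\ge t_0$ we have $u:=t/\|b\|\ge cn^{-d}$. If $K$ is a large constant, then $J=\lceil(Kun)^{1/(1-d)}\rceil\ge n$ and, as in Lemma \ref{Lpast}, $c\le ub_j\le\delta$ for $-2J<j\le-J$. The product in (\ref{det}) is therefore at most $e^{-cn}$. Since $\beta_n=\kappa_3\ell_3$, this proves (C). $\square$

\subsection*{Proof of Theorem \ref{star}}
Regard $L_2$ and $L_3$ as functions of the window constant $\theta$, and define
\begin{equation}\label{h}
h_n(\theta)=\E\big[L_3\big/\max(L_2,1/2)^{3/2}\big].
\end{equation}
The integrand is continuous in $\theta$ and bounded by one, so $h_n$ is continuous. It depends only on $(a_k)$ and the law of $w_1$. When $|m|\asymp n^{-d}$, the inequality $L_3^2\le L_2L_4$, together with (\ref{L4}) and the moment bounds of Step 2, gives
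\[
|h_n-\E L_3|\le C\,\E\big(|L_3||L_2-1|\big)\le C(\E L_4)^{1/2}\big(\E L_2(L_2-1)^2\big)^{1/2}=O(n^{-1/2}\eps).
\]
Let $y_n^\circ$ be the zero of $p_n+\kappa$ in (\ref{cubic}). Then $|p_n(y_n^\circ/2)|\le|\kappa|/2$ and $|p_n(2y_n^\circ)|\ge2|\kappa|$. So the values of $\sqrt n\,\E L_3$ at $y=y_n^\circ/2$ and $y=2y_n^\circ$ have opposite signs and are bounded away from zero. Hence $h_n$ has a zero $\theta_n^*$ between the corresponding window constants, and $|\theta_n^*-\E w_1|\asymp n^{-d}$.

Take $\theta_n=\theta_n^*$. On $\Omega$ we have $T^*_{n,X,w}(\theta_n^*)=\sum_jz_j\zeta_j$ with $z_j=B_j/\sqrt{L_2}$. Apply (\ref{det}) conditionally on the weights, with $t_0=c_0/\eps\asymp n^{1/2-d}$. On $\Omega$, $\ell_4\le2L_4$, and the integral in (\ref{det}) is at most $\int_{c_0/(2\Lambda)}^n|G(u)|\,du/u$. The weights are bounded, so Lemma \ref{Lpast} applies with every $p$, and this integral has expectation $O(1/n)$. Likewise $P(\Omega^c)=O(1/n)$ by (\ref{Om}). Finally, $\E(\ell_3\mathbf 1_\Omega)=h_n(\theta_n^*)+O(P(\Omega^c))=O(1/n)$. Averaging over the weights and using (\ref{L4}) completes the proof. $\square$

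\end{document}
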